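# Towards Sequential Equilibrium: Trembles of Every Order Can Be Learned from Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perfect, proper and sequential equilibria refine Nash equilibrium by prescribing how to respond to mistakes. We settle whether they can be learned by players who observe only their own noisy payoffs. We give a single rule under which, in every finite game, play converges almost surely to a proper equilibrium. The rule also controls, in ratio, the probabilities that vanish. Hence, in every extensive-form game with perfect recall, behavior strategies and Bayesian beliefs converge to a sequential equilibrium, on and off the equilibrium path. We then characterize the learnable equilibrium selections: they are the cell-consistent ones of Baire class one. Finally, with $N$ players, the best exponent of convergence to perfect equilibrium lies between $1/(2N+2)$ and $1/(2N-2)$. A rule that serves every number of players can have any subpolynomial rate, but no polynomial one.

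## 1 INTRODUCTION

Learning how to answer a mistake requires the mistake to keep happening, while converging to equilibrium requires it to die out. Figure 1 shows this tension in a game with one unknown parameter.

| | L | R |
|---|---|---|
| **Stay** | $3/4,\ 1/2$ | $3/4,\ 1/2+\theta$ |
| **Stray** | $1/4,\ 1$ | $1/4,\ 0$ |

*Figure 1: Mean payoffs of the row and column players, for $|\theta|<1/4$. Each player sees only a noisy version of its own payoff.*

The row player should Stay. The column player should choose L if $\theta<0$ and R if $\theta>0$. At $\theta=0$, every mixture of the two gives a Nash equilibrium, but only L survives a tremble of the row player. The perfect equilibrium is therefore always unique, and it jumps at $\theta=0$.

To find it, the column player must treat a noisy estimate of $\theta$ as an exact tie. It must also evaluate its actions against Stray, without seeing when Stray is played. The row player must supply these mistakes, although nothing in its payoffs reveals that a second player exists. In a game tree more is needed, since beliefs off the equilibrium path are ratios of vanishing probabilities, chosen by players who may never hear from each other.

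Can one learning rule do all of this in every game?

Boone and Tuynman (2025) meet the first difficulty in Markov decision processes, where ties in the gain are broken by a hierarchy of biases. They accept near-ties as ties, with a slack that dominates the estimation error. Their noisy computation then eventually follows the same branches as the exact one, even when this cannot be certified. We apply this idea to the hierarchy of trembles, and obtain a positive answer.

## 2 PRELIMINARIES

### 2.1 Games and Equilibrium Refinements

A game $G$ has players $1,\dots,n$, action sets $A_i=\{1,\dots,m_i\}$ and mean payoffs $u_i:\prod_jA_j\to[0,1]$, extended multilinearly to mixed profiles. Its **format** is $(m_1,\dots,m_n)$. The games of a given format form a cube $[0,1]^d$. All norms are sup norms.

A totally mixed profile $x$ is **$\varepsilon$-proper** if, for all $i$ and $a,a'\in A_i$,
$$u_i(a,x_{-i})<u_i(a',x_{-i})\ \Longrightarrow\ x_i(a)\le\varepsilon\,x_i(a').$$
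A **proper equilibrium** is a limit of $\varepsilon$-proper profiles as $\varepsilon\to0$ (Myerson, 1978). Weakening the conclusion to $x_i(a)\le\varepsilon$ defines **perfect** equilibria (Selten, 1975). These are Nash equilibria that put no weight on weakly dominated actions.

A **tree** is a finite extensive-form game with perfect recall, positive chance probabilities and payoffs in $[0,1]$. Its strategic form is the game whose actions are the pure strategies. A totally mixed profile $x$ induces an **assessment** $(b(x),\mu(x))$. Here $b(x)$ gives the conditional probabilities of the moves at each information set, and $\mu(x)$ those of its nodes. A **sequential equilibrium** is a limit of such assessments in which every player's continuation is optimal at each of its information sets (Kreps and Wilson, 1982).

Player $j$ **influences** $i\ne j$ if $u_i$ depends on $a_j$. A **cell** is a nonempty set $J$ of players that no outsider influences. It defines a game $G|J$. The smallest cell containing $i$ is written $J(i)$. It consists of $i$ and the players with a chain of influences to $i$.

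### 2.2 Payoff-Based Rules

Each player privately draws a **name** $\omega_i$, uniform on $[0,1)$. In round $t$, the players draw their actions independently from mixed strategies $x_{i,t}$. Player $i$ receives a reward in $[0,1]$ whose mean, given the past and the action profile $a_t$, is $u_i(a_t)$.

A **rule** is a Borel map that computes $x_{i,t}$ from $m_i$, $\omega_i$ and the past actions and rewards of player $i$. All players use the same rule and start together. They do not know their payoff functions or the number of players. Every experiment is part of $x_{i,t}$, so convergence of $x_t$ concerns all rounds.

Our positive results hold for all such reward processes. Our negative results use only conditionally independent Bernoulli rewards.

**Definition 1.** A **selection** $f$ assigns a mixed profile to every game with ordered players. It is **cell-consistent** if $f(G)_J=f(G|J)$ for every cell $J$. It is **learnable** if some rule ensures $x_t\to f(G^\omega)$ almost surely in every game, where $G^\omega$ is $G$ with the players ordered by name.

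A selection is **semialgebraic** if its restriction to each format is. It is of **Baire class one** if each such restriction is a pointwise limit of continuous maps.

### 2.3 Related Works

Regret testing approaches Nash equilibrium from payoffs in all two-player games (Foster and Young, 2006). Germano and Lugosi (2007) obtain almost sure convergence in generic games with any number of players. Recent work studies satisficing paths (Yongacoglu et al., 2024) and local convergence of higher-order dynamics (Toonsi and Shamma, 2025). These results do not select refinements. In a generic game every equilibrium is proper (van Damme, 1991), so our question concerns the games that genericity excludes. The strategic forms of most trees are among them.

In trees, learning without enough experimentation can stop at a self-confirming equilibrium (Fudenberg and Levine, 1993; Fudenberg and Kreps, 1995). This raises the question of whether learning can produce optimal behavior off the path. The positive answers we know are partial. Hendon et al. (1996) show that limits of an extensive-form fictitious play are sequential, provided that it converges. Jehiel and Samet (2005) treat generic games of perfect information. Farina et al. (2017) approximate extensive-form perfect equilibria in two-player zero-sum games. Bernasconi et al. (2024), the closest work, obtain last-iterate convergence to them in that class, with exact feedback.

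On equilibrium selection, Pradelski and Young (2012) make welfare-maximizing pure equilibria stochastically stable in interdependent games. Kiremitci et al. (2026) select optimal equilibria of stochastic games using single-bit feedback. We know of no earlier characterization of the learnable selections.

Several of our tools are borrowed. The slack comes from Boone and Tuynman (2025), and using it on an enumeration of closed sets goes back to Cover (1973) and Dembo and Peres (1994). Signaling through payoffs appears in Babichenko (2012) and Boursier and Perchet (2019). The polytopes of Section 3.1 are from Kohlberg and Mertens (1986), who share with van Damme (1984) the link between proper and sequential equilibria. Blume and Zame (1994) introduced the semialgebraic study of these refinements. Cell-consistency is a version of axioms of Harsanyi and Selten (1988) and Mertens (1992).

### 2.4 Contributions

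In Section 3 we construct `SLIP` (Slack, Lagrange Interpolation and Propagation). It learns a proper equilibrium of every game and a sequential equilibrium of every tree. A variant learns an extensive-form perfect equilibrium. In Section 4 we characterize the learnable selections. In Section 5 we give upper and lower bounds on the speed at which refinements can be learned.

## 3 A CONSISTENT RULE AT EVERY ORDER

### 3.1 Trembles on Which All Cells Agree

A player can hope to learn the game of its own cell, and nothing more. We therefore need a target that each player can compute from that game alone.

**Proposition 1.** *There are cell-consistent selections $x^\varepsilon$, for $0<\varepsilon<1$, with the following properties.*

1. *The profile $x^\varepsilon(G)$ is $\varepsilon$-proper and semialgebraic in $(\varepsilon,G)$.*
2. *As $\varepsilon\to0$, we have $x_i^\varepsilon(G)(a)\sim c_{i,a}(G)\,\varepsilon^{q_{i,a}(G)}$ with $c_{i,a}(G)>0$. On each format, $c$ and $q$ are semialgebraic and $q$ takes finitely many values.*

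The proof is in Appendix B.1. In particular, $f^{\rm pr}:=\lim_{\varepsilon\to0}x^\varepsilon$ is a semialgebraic, cell-consistent selection of proper equilibria. The exponent $q_{i,a}$ is the order of the mistake $a$. The players will learn both $q$ and $c$.

### 3.2 Dealing with Discontinuities

Since $q$ and $c$ are discontinuous, evaluating them at an estimated game is inconsistent. A slack repairs this.

**Lemma 2.** *Let $F:[0,1]^d\to\mathbb R^e$ be semialgebraic. There are maps $F_\delta$, with values in the range of $F$, such that every $u$ has constants $C,\delta_0>0$ with*
$$\|\hat u-u\|\le\delta\le\delta_0\ \Longrightarrow\ \|F_\delta(\hat u)-F(u)\|\le C\delta .$$

*Proof.* By fact (S2) of Appendix A, the cube is a union of compact sets $K_1,K_2,\dots$ on each of which $F$ is Lipschitz. Take the first $K_j$ within distance $\delta$ of $\hat u$ and a nearest point $\bar u\in K_j$. Set $F_\delta(\hat u)=F(\bar u)$.

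Let $K_{j^*}$ be the first set containing $u$. If $2\delta$ is less than the distance from $u$ to the earlier sets, then $j=j^*$. Both $u$ and $\bar u$ then lie in $K_{j^*}$, and $\|\bar u-u\|\le2\delta$. ∎

### 3.3 The `SLIP` Rule

The rule runs in stages $k=1,2,\dots$ of $8k^32^k$ rounds. Its parameter is an integer sequence with $1\le D_k\le\sqrt k$, by default $D_k=\lfloor\sqrt k\rfloor$. Set
$$\beta_k=\min\Big\{\tfrac14,\ 6\,(k2^{-k/2})^{1/(D_k+1)}\Big\},\qquad L_k=\max\{L\in\mathbb N:L^{2L+3}\le k\}.$$
Then $\beta_k\to0$ and $L_k\to\infty$. We drop the index $k$ within a stage.

Player $i$ holds a mixed strategy $z_i$, its **anchor**, which is initially uniform. It occupies the **slot** $\sigma_i=\lfloor L\omega_i\rfloor+1$. Two operations are available.

**Probes.** Each player privately designates an action $d_i$. For each $r=0,\dots,D$, it plays $(1-\lambda_r)z_i+\lambda_r\mathbf 1_{d_i}$ for $2^k$ rounds, where $\lambda_r=r\beta/D$, and averages its rewards. It interpolates these averages by a polynomial in $\lambda$ of degree at most $D$, and outputs the value at $\lambda=1$. This estimates $u_i(d)$, although nobody moves more than $\beta$ from its anchor.

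A **survey** runs one probe for each script $v\in\{1,\dots,L\}^L$, in a fixed order. Player $i$ designates $\min\{v_{\sigma_i},m_i\}$. The outputs of the first survey of the stage, clipped to $[0,1]$ and rounded to multiples of $2^{-k}$, form the player's **table**.

**Bits.** A slot sends a bit by a repetition of the survey. Its occupant follows the scripts to send 0, and designates action 1 throughout to send 1. Every other player follows the scripts. It reads 1 if some output differs from the corresponding table entry by more than the slack $\beta$, and reads 0 otherwise.

The **record** of player $i$ consists of $m_i$, in unary on $L$ bits, and its table, on $(k+1)L^L$ bits. A **message** has one field per slot, containing either a record or zeros.

> **Algorithm 1: stage $k$ of `SLIP`, for player $i$**
>
> 1. Run a survey, and hold only your own record.
> 2. Repeat $L$ times: each slot in turn sends a message with the records its occupant holds. Store the new records that you read.
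> 3. Form the game $\hat G_i^k$ whose players are the owners of your records, ordered by slot. Read its payoffs from their tables, with script entry 1 in all other slots.
> 4. Play $z_i$ until the stage ends, then update $z_i$ as a function of $\hat G_i^k$.

Steps 1 and 2 take at most $(k+3)L^{2L+3}\le4k^2$ probes of at most $2k2^k$ rounds each, so they fit in the stage. Ill-formed records, and second records for a slot, are ignored. A player with $m_i>L$ has no record and keeps its anchor. Step 4 has finitely many possible inputs in each stage, so the rule is Borel.

**Proposition 3.** *Suppose that $D_k\ge n$ for large $k$. Whatever the update in Step 4, almost surely, for all large $k$ and all $i$, the game $\hat G_i^k$ has the same ordered players and format as $G^\omega|J(i)$, and its payoffs are correct to within $\beta_k$.*

The proof is in Appendix B.2.

### 3.4 Convergence On and Off the Path

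Let $\varepsilon_k=1/\log(1/\beta_k)$, and let $k(t)$ be the stage containing round $t$. In Step 4, player $i$ applies Lemma 2 to $F=(q,c)$, with input $\hat G_i^k$ and slack $\beta_k$. From its own components $(\hat q_a,\hat c_a)$ of the output, it sets
$$z_i(a)\ \propto\ \hat c_a\,\varepsilon_{k+1}^{\hat q_a}. \tag{1}$$

> **Theorem 4 (Consistency at every order).** *Under `SLIP` with update (1), in every game, almost surely,*
> $$\frac{x_{i,t}(a)}{x_i^{\varepsilon_{k(t)}}(G^\omega)(a)}\longrightarrow1\qquad\text{for all } i \text{ and } a\in A_i .$$
> *In particular, $x_t$ converges to the proper equilibrium $f^{\rm pr}(G^\omega)$.*

*Proof.* By cell-consistency, $(q_{i,a},c_{i,a})$ is the same in $G^\omega$ and in $G^\omega|J(i)$. Proposition 3 and Lemma 2 give $\hat c_a\to c_{i,a}$ and $\hat q_a\to q_{i,a}$. As $q$ has finite range, eventually $\hat q_a=q_{i,a}$.

The unnormalized weights of the anchor of stage $k$ are therefore $(1+o(1))\,x_i^{\varepsilon_k}(a)$. Their sum tends to 1, so the same holds after normalization. Probes change each probability by at most $\beta_k=e^{-1/\varepsilon_k}$, which is negligible compared with every power of $\varepsilon_k$. ∎

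Ordinary convergence would say nothing about a choice that follows a move of vanishing probability. Convergence in ratio does. Suppose that each round is one play of a tree, in which each player commits to a pure strategy and observes only its terminal payoff.

**Corollary 5.** *In every tree, the assessments $(b(x_t),\mu(x_t))$ produced by `SLIP` converge almost surely to a sequential equilibrium.*

The players need no knowledge of the tree beyond the number of their own pure strategies. Slightly more knowledge gives the refinement studied by Bernasconi et al. (2024). An **extensive-form perfect equilibrium** is a limit of equilibria of perturbed trees, in which every move has a positive minimum probability and these minima tend to zero.

**Corollary 6.** *If each player knows its own information sets and their moves, a variant of `SLIP` makes $b(x_t)$ converge almost surely to an extensive-form perfect equilibrium in every tree.*

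Both corollaries are proved in Appendix B.3.

## 4 LEARNABLE SELECTIONS

Properness is one of many requirements that one could place on the limit. The next result describes all selections that can be reached.

> **Theorem 7 (Characterization of learnability).** *A selection is learnable if and only if it is cell-consistent and of Baire class one.*

*Proof.* Suppose that a rule learns $f$. Take Bernoulli rewards and let $O=\{\omega_1<\dots<\omega_n\}$. Given the names, the probability of each finite history is a polynomial in the payoffs $u$. So $u\mapsto\mathbb E_u[x_t\mid O]$ is continuous. By bounded convergence it tends to $f(u)$, and $f$ is of Baire class one.

If $J$ is a cell, the names, actions and rewards of its members have the same joint law in $G$ as in $G|J$. Almost surely on $O$, which has positive probability, their strategies therefore converge both to $f(G)_J$ and to $f(G|J)$. So $f$ is cell-consistent.

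Conversely, suppose that $f$ has both properties. On each format write $f=\lim_j g_j$, with $g_j$ continuous. After a Euclidean projection, we may assume that its values are mixed profiles. By uniform continuity, choose $\delta_j\downarrow0$ such that $g_j$ varies by at most $1/j$ between points at distance at most $\delta_j$. Let $j(k)$ be the largest $j$ with $\beta_k\le\delta_j$, or 1 if there is none. Then $j(k)\to\infty$.

In Step 4, let $z_i$ be player $i$'s component of $g_{j(k)}(\hat G_i^k)$. By Proposition 3, the anchors converge to $f_i(G^\omega|J(i))=f_i(G^\omega)$. Play stays within $\beta_k$ of them. ∎

The theorem also identifies when efficiency can be required.

**Corollary 8.** *There is a rule that, in every game whose only cell is the set of all players, converges almost surely to a Nash equilibrium of maximal total payoff. No rule does so in all games.*

*Proof.* Run the construction of Appendix B.1 on the full simplices. In each component, choose an equilibrium that maximizes the component's total payoff, and break ties lexicographically. This selection is cell-consistent and semialgebraic. Using its map $F_{\beta_k}$ from Lemma 2 in Step 4 learns it. A game with only one cell has only one component.

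For the second claim, let player 1 have two actions and a constant payoff. Let player 2 have one action, with payoff $\mathbf 1\{a_1=1\}$ in one game and $\mathbf 1\{a_1=2\}$ in another. Player 1's play has the same law in both games, but the required limits differ. ∎

## 5 THE SPEED OF LEARNING REFINEMENTS

In Figure 1, the column player learns only as fast as the row player errs. When a tie is broken by the simultaneous mistakes of many players, this limits the speed of every rule.

Say that a rule **approaches perfection** in a game if the distance from $x_t$ to the set of perfect equilibria tends to 0 almost surely.

**Theorem 9.** *Let $N\ge2$, and let $f$ be a semialgebraic cell-consistent selection, such as $f^{\rm pr}$.*

1. *Some rule achieves $\|x_t-f(G^\omega)\|=O(t^{-1/(2N+2)}\log t)$ almost surely in every game with at most $N$ players.*
2. *For every positive sequence with $\log(1/\rho_t)=o(\log t)$, some rule achieves $\|x_t-f(G^\omega)\|=O(\rho_t)$ almost surely in every game.*
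3. *There is an $N$-player game with a unique perfect equilibrium $x^*$ in which every rule that approaches perfection in all $N$-player games satisfies, almost surely,*
$$\sum_t\|x_t-x^*\|^{2N-2}=\infty .$$
4. *Suppose that a rule approaches perfection in all games. Let it play alone with two Bernoulli actions of means $3/4$ and $1/4$, and let $p_t$ be its probability of the worse action. Then $\limsup_t t^\alpha p_t=\infty$ almost surely, for every $\alpha>0$.*

The proof is in Appendix C. The constants in the upper bounds depend on the game.

Let $\alpha_N$ be the supremum of the exponents $\alpha$ such that some rule approaches perfection at rate $O(t^{-\alpha})$ in every $N$-player game. Parts 1 and 3 give
$$\frac1{2N+2}\le\alpha_N\le\frac1{2N-2}.$$
The same bounds hold for proper equilibria. To first order in $1/N$, properness therefore costs no more than perfection. Parts 2 and 4 show that every subpolynomial rate, and no polynomial rate, remains available when the number of players is unbounded.

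## 6 CONCLUSION

A player's own payoffs suffice to learn how to act after mistakes of every order. Cell-consistency and Baire class one are the only constraints on the selected equilibrium, and the optimal exponent for perfect and proper equilibria is $1/(2N)+O(1/N^2)$.

These are results about what is learnable. `SLIP` has a very long burn-in, needs a common start, and has no guarantee against players who depart from it. The exact value of $\alpha_N$ remains open. So does the learnability of strategically stable equilibria in the sense of Kohlberg and Mertens.

## A PRELIMINARY TECHNICAL RESULTS

We use three standard facts (Bochnak et al., 1998; van den Dries, 1998).

**(S1)** A set defined by a first-order formula over the reals, built from polynomial inequalities, is semialgebraic.

**(S2)** The domain of a semialgebraic map is a finite union of embedded $C^1$ submanifolds on each of which the map is $C^1$. Such restrictions are locally Lipschitz, so the domain is a countable union of compact sets on which the map is Lipschitz.

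**(S3)** A positive semialgebraic function on $(0,1)$ is equivalent to $c\varepsilon^q$ as $\varepsilon\to0$, for some $c>0$ and rational $q$. If it is bounded, it therefore has a limit.

**Lemma A.1 (Extrapolation).** *Let $P$ have degree at most $D$, and let $\lambda_r=r\beta/D$ with $0<\beta\le1$. If each $P(\lambda_r)$ is known to within $\eta$, interpolation gives $P(1)$ to within $(6/\beta)^D\eta$.*

*Proof.* The Lagrange weights $\ell_r=\prod_{s\ne r}\frac{1-\lambda_s}{\lambda_r-\lambda_s}$ satisfy $|\ell_r|\le\frac{(D/\beta)^D}{r!\,(D-r)!}$. Hence $\sum_r|\ell_r|\le(2D/\beta)^D/D!\le(2e/\beta)^D$. ∎

## B CONSISTENCY AND PROOFS OF SECTION 3

### B.1 Proof of Proposition 1

**Restricted equilibria are $\varepsilon$-proper.** Let $X_i^\varepsilon$ be the convex hull of the permutations of the probability vector proportional to $(1,\varepsilon,\dots,\varepsilon^{m_i-1})$. Its elements are totally mixed. Suppose that each $x_i$ maximizes $u_i(\cdot,x_{-i})$ over $X_i^\varepsilon$. Then $x_i$ is a mixture of maximizing permutations.

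If $u_i(a,x_{-i})<u_i(a',x_{-i})$, each of these permutations gives $a$ less weight than $a'$, since otherwise a swap would improve it. The ratio of the two weights is then at most $\varepsilon$. Averaging gives $x_i(a)\le\varepsilon x_i(a')$.

**Construction.** Process the strongly connected components of the influence graph in a topological order. When component $C$ is reached, all outsiders who influence it have been assigned strategies. With these fixed, the game among $C$ on $\prod_{i\in C}X_i^\varepsilon$ has a nonempty compact set of equilibria, by Nash's theorem applied to the vertices. Assign to $C$ its lexicographically least element.

The resulting profile $x^\varepsilon(G)$ is a restricted equilibrium, so it is $\varepsilon$-proper. By induction, the assignment to $C$ depends only on the ordered game among $C$ and its ancestors. A cell contains all ancestors of its members, so $x^\varepsilon$ is cell-consistent.

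A format has finitely many possible influence graphs. For each of them, both the set of games with that graph and the construction are first-order definable. By (S1), $x^\varepsilon(G)$ is semialgebraic in $(\varepsilon,G)$.

**Leading terms.** Fix $i$ and $a$, and write $y=x_i^\varepsilon(G)(a)$. Fact (S3) gives $c$ and $q$ for each $G$. The graph of $y$ is described by sign conditions on finitely many polynomials $P_l(G,\varepsilon,y)$.

For fixed $G$, let $\Pi_G(\varepsilon,y)$ be the product of those $P_l(G,\cdot,\cdot)$ that are not identically zero. It vanishes on the graph of $\varepsilon\mapsto y$. Otherwise all signs would be constant near some point of this graph, which would then contain an open set.

In the identity $\Pi_G(\varepsilon,y)=0$, the terms of lowest order in $\varepsilon$ must cancel. So two distinct monomials $\varepsilon^\alpha y^\gamma$ and $\varepsilon^{\alpha'}y^{\gamma'}$ satisfy $\alpha+q\gamma=\alpha'+q\gamma'$. The degree of $\Pi_G$ is bounded independently of $G$, which leaves finitely many rational values for $q$. For each of them, the statement "$\varepsilon^{-q}y\to c>0$" is first-order in $(G,c)$. By (S1), $q$ and $c$ are semialgebraic. ∎

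### B.2 Proof of Proposition 3

Fix distinct names. When a probe starts, the anchors $z$ and the designated profile $d$ are determined by the past. In its block $r$, each reward of player $i$ has conditional mean $P(\lambda_r)$, where
$$P(\lambda)=u_i\Big(\big((1-\lambda)z_j+\lambda\mathbf 1_{d_j}\big)_j\Big).$$
This polynomial has degree at most $n$, and $P(1)=u_i(d)$.

By the Azuma–Hoeffding inequality, a block average deviates from $P(\lambda_r)$ by more than $k2^{-k/2}$ with probability at most $2e^{-2k^2}$. Stage $k$ has at most $8k^3$ blocks. By the Borel–Cantelli lemma, almost surely only finitely many such deviations occur.

Let $\Delta$ be the least nonzero value of $|u_i(a)-u_i(a')|$ over players and pure profiles, or $+\infty$ if there is none. Take $k$ beyond the last deviation, and so large that:

- the slots are distinct and ordered like the names;
- $L\ge\max\{n,m_1,\dots,m_n\}$ and $D\ge n$;
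- $(\beta/6)^{D+1}=k2^{-k/2}$, $\ 2^{-k}\le\beta/6$ and $2\beta<\Delta$.

By Lemma A.1, every probe is correct to within $(6/\beta)^D(\beta/6)^{D+1}=\beta/6$. Every table is thus correct to within $\beta/3$.

Consider a bit heard by player $i$ from another slot. Suppose that the slot is empty, or its occupant does not influence $i$, or the bit is 0. Then the true probed values are those of the first survey. The outputs differ from the table by at most $\beta/2$, and $i$ reads 0.

Suppose instead that an influencer $j$ sends 1. Some pure profile $a$ satisfies $u_i(1,a_{-j})\ne u_i(a)$, and some script designates $a$. On that script the output differs from the table by at least $\Delta-\beta/2>\beta$, and $i$ reads 1.

So $i$ receives the messages of its influencers exactly, and only zeros from the other slots. After $L\ge n$ sweeps, it holds precisely the records of $J(i)$. The payoffs of these players do not depend on anyone outside $J(i)$. Step 3 therefore recovers $G^\omega|J(i)$ to within $\beta/3$. ∎

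### B.3 Proofs of Corollaries 5 and 6

**Convergence of assessments.** Write $x^\varepsilon=x^\varepsilon(G^\omega)$. Each coordinate of $(b(x),\mu(x))$ is a ratio of nonzero polynomials in $x$ with nonnegative coefficients. By (S3), $(b(x^\varepsilon),\mu(x^\varepsilon))$ has a limit $(b,\mu)$. By Theorem 4, each of these polynomials has asymptotically equivalent values at $x_t$ and at $x^{\varepsilon_{k(t)}}$. Hence $(b(x_t),\mu(x_t))\to(b,\mu)$.

**Sequential rationality.** This step is the argument of van Damme (1984) and Kohlberg and Mertens (1986). Fix an information set $h$ of player $i$, and let $S$ be the set of its pure strategies that do not preclude $h$. By perfect recall, the probability $p^\varepsilon>0$ of reaching $h$ under $(a,x^\varepsilon_{-i})$ is the same for all $a\in S$, and the resulting beliefs at $h$ are those of $\mu(x^\varepsilon)$.

Let $V^\varepsilon(a)$ be the expected payoff of $a\in S$ conditional on reaching $h$. It converges to $V(a)$, the payoff of the continuation of $a$ under $\mu$ and $b_{-i}$.

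Let $a^*$ maximize $V$, and suppose that $V(a)<V(a^*)$. Let $a'\in S$ follow $a^*$ at $h$ and at the information sets after it, and follow $a$ elsewhere. For small $\varepsilon$,
$$u_i(a',x^\varepsilon_{-i})-u_i(a,x^\varepsilon_{-i})=p^\varepsilon\big(V^\varepsilon(a^*)-V^\varepsilon(a)\big)>0 .$$
Since $x^\varepsilon$ is $\varepsilon$-proper, $x_i^\varepsilon(a)\le\varepsilon x_i^\varepsilon(a')\le\varepsilon x_i^\varepsilon(S)$. The conditional payoff of $b(x^\varepsilon)$ at $h$ is therefore
$$\sum_{a\in S}\frac{x_i^\varepsilon(a)}{x_i^\varepsilon(S)}\,V^\varepsilon(a)\ \longrightarrow\ \max_SV .$$
By continuity, $b_i$ is optimal at $h$ under $(b,\mu)$. This proves Corollary 5.

**Extensive-form perfection.** Now $A_i$ is the product of the sets of moves at the information sets of $i$. Discard those with a single move, and let $n_h\ge2$ be the number of moves at $h$. Include the list $(n_h)$ in the format and in the record, in place of $m_i$. It fits in the same $L$ bits, since $\sum_hn_h\le m_i$.

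Put $\eta_h=\varepsilon/(1+(n_h-1)\varepsilon)$. Perturb each pure strategy by choosing moves independently across information sets, giving probability $\eta_h$ to each move that it does not prescribe at $h$. Redefine $X_i^\varepsilon$ as the convex hull of these perturbed strategies.

Every element of $X_i^\varepsilon$ induces a behavior strategy whose move probabilities at $h$ are at least $\eta_h$. Conversely, the product measure of any such behavior strategy belongs to $X_i^\varepsilon$. By Kuhn's equivalence of mixed and behavior strategies under perfect recall, a restricted equilibrium induces an equilibrium of the tree with minimum probabilities $\eta_h$.

The construction and the leading terms in B.1, and the proof of ratio convergence in Theorem 4, use only that $X_i^\varepsilon$ is a polytope of totally mixed strategies that is semialgebraic in $\varepsilon$. They apply unchanged. Thus $b(x_t)\to\lim_{\varepsilon\to0} b(x^\varepsilon)$, which is extensive-form perfect. ∎

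## C RATES AND PROOFS OF SECTION 5

### C.1 Upper Bounds

In Step 4, let $z_i$ be player $i$'s component of $f_{\beta_k}(\hat G_i^k)$, with $f_\delta$ from Lemma 2. By that lemma, Proposition 3 and cell-consistency, almost surely
$$\|x_t-f(G^\omega)\|=O(\beta_{k-1}+\beta_k),\qquad k=k(t).$$
The stage lengths give $2^{k-1}\le t\le16k^32^k$.

For part 1, take $D_k=\min\{N,\lfloor\sqrt k\rfloor\}$. The bound becomes $O(k^{5/(2N+2)}\,t^{-1/(2N+2)})$, which is $O(t^{-1/(2N+2)}\log t)$.

For part 2, let $r_k$ be the maximum of 1 and of $\log(1/\rho_t)$ over stages $k$ and $k+1$. Then $r_k=o(k)$. Take $D_k=\max\{1,\lfloor\sqrt{k/r_k}\rfloor\}$, which tends to infinity. For large $k$,
$$\log(1/\beta_k)\ge\frac{k}{4(D_k+1)}-\log6\ge\frac{\sqrt{kr_k}}8-\log6\ge r_k .$$
So $\beta_{k-1}$ and $\beta_k$ are both at most $\rho_t$ during stage $k$. ∎

### C.2 Lower Bounds

For $\theta\in\{-1,0,1\}$, let $G_\theta$ have $N$ players with two actions each and Bernoulli rewards. Each player $j<N$ has mean $3/4$ for action 1 and $1/4$ for action 2, whatever the others do. Player $N$ has
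$$u_N(a)=\frac12+\frac\theta4\,\mathbf 1\{a_1=\dots=a_{N-1}=2,\ a_N=1\}.$$
For $\theta=\pm1$, weak dominance makes the perfect equilibrium unique. The first $N-1$ players choose action 1. Player $N$ chooses action 1 if $\theta=1$, and action 2 if $\theta=-1$.

Let $\pi_t=\prod_{j<N}x_{j,t}(2)$. The law of this process does not depend on $\theta$. We show that a rule approaching perfection in $G_1$ and $G_{-1}$ satisfies
$$\sum_t\pi_t^2=\infty\quad\text{almost surely.} \tag{2}$$

**Choosing a history.** Suppose that (2) fails. For some $T_0$, the event $B=\{\sum_{t>T_0}\pi_t^2\le1/8\}$ has positive probability. Let $H_T$ be the full history up to round $T$, names included. By Lévy's zero–one law, there is $T\ge T_0$ such that $\mathbb P(B\mid H_T)\ge7/8$ with positive probability.

This conditional probability does not depend on $\theta$. The laws of $H_T$ in $G_1$ and $G_{-1}$ are equivalent, because all means lie in $[1/4,3/4]$. We can therefore fix a history for which $\mathbb P(B\mid H_T)\ge7/8$, and given which play converges almost surely to the perfect equilibrium in both games.

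Condition on this history. Let $R_\theta$ be the law of the later actions and rewards of player $N$. These determine its strategies, so $\mathrm{TV}(R_1,R_{-1})=1$.

**Switching off the signal.** Let $I_t=\mathbf 1\{\sum_{s=T+1}^t\pi_s^2\le1/8\}$, which is determined before round $t$. Replace $\theta$ by $\theta I_t$ in each round $t>T$, and call the resulting law $\tilde R_\theta$. The two processes can be coupled to agree on $B$, so $\mathrm{TV}(R_\theta,\tilde R_\theta)\le1/8$.

Let $\bar\pi_t$ be the conditional expectation of $\pi_tI_t$ given the past observations of player $N$ in the modified process. Given these observations and its current action, its reward is Bernoulli with mean within $\bar\pi_t/4$ of $1/2$. Under $R_0$ the mean is $1/2$. Its actions have the same conditional law in both cases.

The chain rule, the inequality $\mathrm{kl}(\frac12+s,\frac12)\le4s^2$ and Jensen's inequality give
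$$\mathrm{KL}(\tilde R_\theta\,\|\,R_0)\le\frac14\sum_{t>T}\mathbb E\,\bar\pi_t^2\le\frac14\,\mathbb E\sum_{t>T}\pi_t^2I_t\le\frac1{32}.$$
By Pinsker's inequality, $\mathrm{TV}(\tilde R_\theta,R_0)\le1/8$. The triangle inequality now gives $\mathrm{TV}(R_1,R_{-1})\le1/2$, a contradiction. This proves (2).

**Conclusion.** In $G_1$ we have $\pi_t\le\|x_t-x^*\|^{N-1}$, so (2) gives part 3.

For part 4, the processes $(x_{j,t}(2))_t$, for $j<N$, are independent copies of $(p_t)$. Suppose that $p_t=O(t^{-\alpha})$ with positive probability, and choose $N$ with $\alpha(2N-2)>1$. With positive probability all $N-1$ copies satisfy this bound. Then $\sum_t\pi_t^2<\infty$, contradicting (2). ∎
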